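# Dimension-Free Regret for Nash Equilibria with Black-Box Utilities of Bounded RBF Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Simeone and Poor study a controller that spends a query budget on multi-fidelity observations in order to find an approximate pure Nash equilibrium of an $N$-player black-box game. Their regret bound, like its predecessors, becomes vacuous as $N$ grows. This paper determines the true dependence on $N$ when the players share a compact action set and the utilities have bounded norm in the reproducing kernel Hilbert space of a radial basis function (RBF) kernel, with norm bound and lengthscale independent of $N$. We show that the worst-case equilibrium error decays exponentially in $N$, at half the cutoff rate of a Gaussian channel. For fixed query costs and a budget of $T$ per player, we then characterize the minimax regret through an experimental design problem, up to $T^{o(1)}$ and uniformly over $N\ge6$. The regret is sublinear uniformly in $N$, which is impossible in single-objective optimization. The hardest games have $\Theta(\log T)$ players, and their regret exponent lies strictly between $3/4$ and $1$. We compute this exponent exactly for homogeneous action sets, such as binary actions and spheres, and to within $1/20$ for all others. For homogeneous sets, we also determine how cheap a bias-free simulator must be in order to lower the exponent.

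## I. Introduction

### A. Context and Motivation

A network controller may have to configure many applications whose utilities it can only sample. Reference [1] models this task as the search for an approximate *pure Nash equilibrium* (PNE) under a query budget. Each utility is assumed to have bounded norm in a reproducing kernel Hilbert space (RKHS) on the joint action space. Scalability to large systems is left there as an open direction.

The regret bound in [1] depends on the maximal information gain of the joint action space. As the number of players grows, this quantity becomes linear in the number of queries. When a single function is maximized, the resulting loss is real, since a narrow peak can be hidden anywhere.

Hiding an equilibrium requires more. A profile at which all utilities are flat is already an equilibrium, so a hard game must keep some player dissatisfied almost everywhere. A bounded RKHS norm cannot do this on a large space. Additional players therefore make the game harder to learn, but they also reduce the cost of not learning it. We ask how the two effects balance.

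### B. Related Work

*Equilibrium evaluation with unknown utilities*: References [2], [3] give single-fidelity guarantees in terms of the information gain, and [1] extends the method of [2] to several fidelities. These guarantees are not uniform in $N$. Learning equilibria is related to partial monitoring [4], where costly information leads to $T^{2/3}$ regret [5].

*Single-objective black-box optimization*: The information gain was introduced into regret analysis in [6], and its order for the RBF kernel in fixed dimension is determined in [7]. Ma and Scarlett [8] show that it governs the minimax regret for general kernels, up to logarithms. Our lower bound borrows their perturbations, which are posterior covariance functions of an optimal design. We also use the comparison between information gain and effective dimension found in [7], [8], and the optimality argument of [9]. Our estimator follows [10]. The new elements are the price attached to a design and the games that enforce this price.

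*Multi-fidelity optimization*: The convention that cheap queries earn no reward comes from [11]. Lower bounds for multi-fidelity bandits with one objective are given in [12].

*Equilibria of large games*: With arbitrary bounded utilities, approximate equilibria can require exponentially many queries [13]. Approximate PNEs exist when each player has little influence on the others [14], and in most large random games [15]. Our utilities are chosen adversarially, and one player may change another's utility by a constant. The function $g$ used in our proofs is familiar from the geometric view of the cutoff rate [16].

### C. Main Contributions

We consider players with a common compact action set, and we keep the RBF lengthscale, the norm bound and the reward normalization fixed as $N$ grows. The budget is $\Lambda=NT$.

- We show that the worst-case value of the smallest achievable dissatisfaction is $e^{-NR_0/2}$, up to a factor $O(\sqrt N)$, where $R_0$ is a cutoff rate. A random profile attains the upper bound without any query (Theorem 1).
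- For all $N\ge6$, we characterize the minimax regret up to $T^{o(1)}$ by a design problem (Theorem 2). This holds for fixed query costs, and for arbitrary costs if the simulators are proportional to the true utilities. The hard games all have an exact PNE.
- For fixed costs, we prove that the worst regret over $N$ lies between $T^{1-\beta-o(1)}$ and $T^{1/(1+\beta)+o(1)}$, for an explicit $\beta\in(0,1/4)$. For homogeneous action sets the lower bound is exact, and a proportional simulator of cost $T^{-\chi}$ improves the exponent if and only if $\chi>\beta$ (Theorem 3).

### D. Organization

Sec. II states the problem, and Sec. III describes the policy. Sec. IV contains the results, Sec. V discusses examples, and Sec. VI concludes. Proofs are in the Appendix.

## II. Problem Statement

### A. Setting

There are $N\ge2$ players. Each chooses an action in a compact set $\mathcal A\subset\mathbb R^{d_0}$ of diameter $D>0$. Player $n$ has an unknown utility $u_n$ on $\mathcal A^N$. Following [1], define the dissatisfaction of player $n$, the largest dissatisfaction, and its best value as

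$$f_n(x)=\max_{a\in\mathcal A}u_n(a,x_{-n})-u_n(x),\qquad F(x)=\max_n f_n(x),\qquad \epsilon^*=\min_xF(x).\tag{1}$$

We call $\mathcal A$ *homogeneous* if its isometries act transitively on it. Examples are two points, one-hot encodings of categorical actions, regular polygons, and spheres.

### B. Optimization

In each round, a policy selects a profile $x$ and a fidelity level $m_n\in\{1,\dots,M\}$ for each player. It observes the values $u_n^{(m_n)}(x)$ in independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ and $u_n^{(M)}=u_n$. The round costs $\sum_n\lambda^{(m_n)}$, where

$$0<\lambda:=\lambda^{(1)}\le\dots\le\lambda^{(M)}=1.$$

The total budget is $\Lambda=NT$, for an integer $T\ge2$. Policies may be randomized.

An *evaluation round* uses level $M$ for every player and earns $1-F(x)/C$, where $C$ is an upper bound on $F$. Any other round is an *exploration round* and earns nothing. With $T_e$ evaluation rounds, the regret of [1] can be written as

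$$R=(T-T_e)\Big(1-\frac{\epsilon^*}{C}\Big)+\frac1C\sum_{\text{evaluation rounds }t}\big(F(x_t)-\epsilon^*\big).\tag{2}$$

## III. Energy-Priced Designs for Strategic Games

### A. Overview of the Policy

Let $\mathcal H_N$ be the RKHS of $\kappa(x,x')=\exp(-h\|x-x'\|^2)$ on $\mathcal A^N$, and let $\Phi(x)=\kappa(\cdot,x)$. A *design* is a finite nonnegative measure $\pi$ on $\mathcal A^N$. Its mass $|\pi|$ represents a number of queries. Define

$$E(\pi)=\Big\|\int\Phi\,d\pi\Big\|,\qquad \Sigma_\pi=\int\Phi\otimes\Phi\,d\pi,\qquad s_\pi(x)^2=\langle\Phi(x),(I+\Sigma_\pi)^{-1}\Phi(x)\rangle,\tag{3}$$

and $s(\pi)=\max_xs_\pi(x)$. Here $s_\pi$ is a posterior standard deviation, and $E(\pi)^2=\iint\kappa\,d\pi\,d\pi$ is the *energy* of the design.

Let $\mu$ be a probability measure on $\mathcal A$ of least energy, and set

$$\theta=\iint\kappa\,d\mu\,d\mu\in(0,1),\qquad R_0=\ln(1/\theta).\tag{4}$$

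The kernel is the Bhattacharyya coefficient of a Gaussian channel with noise variance $1/(8h)$. Hence $R_0$ is the cutoff rate of that channel with inputs in $\mathcal A$.

The policy is based on the quantities

$$V_N=\inf_{\pi,\pi'}\big\{E(\pi)+\lambda|\pi'|+T\,s(\pi+\pi')\big\},\qquad U_N=\min\{T\theta^{N/2},V_N\}.\tag{5}$$

The three terms of $V_N$ price the top-fidelity queries, the simulator queries, and the final estimation error.

If $T\theta^{N/2}\le1+V_N$, the policy draws one profile from $\mu^{\otimes N}$ and evaluates it $T$ times. Otherwise, it picks designs $\pi,\pi'$ whose objective in (5) is at most $2V_N$ and runs the two phases below. It stops as soon as the next query is unaffordable.

### B. Exploration Phase

Let $\mathcal A'$ be a smallest $1/(NT)$-net of $\mathcal A$. The policy runs $L=\lceil8\ln(NT|\mathcal A'|^N)\rceil$ independent batches. A batch queries $\lceil|\pi|\rceil$ independent profiles $X_i\sim\pi/|\pi|$ at level $M$, and $\lceil|\pi'|\rceil$ independent profiles $X_i'\sim\pi'/|\pi'|$ at level $1$.

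Put $k_x=(I+\Sigma_{\pi+\pi'})^{-1}\Phi(x)$. From its observations $Y_{n,i}$ and $Y'_{n,i}$, the batch forms

$$\hat u_n(x)=\frac{|\pi|}{\lceil|\pi|\rceil}\sum_ik_x(X_i)Y_{n,i}+\frac{|\pi'|}{\varrho^{(1)}\lceil|\pi'|\rceil}\sum_ik_x(X'_i)Y'_{n,i},\tag{6}$$

where $\varrho^{(1)}$ is given in Assumption 2 below. The term of a zero design is omitted.

### C. Evaluation Phase

The medians of (6) over the batches define a finite game on $(\mathcal A')^N$. The policy finds a profile that minimizes the largest dissatisfaction in this game, and spends the remaining budget evaluating it. We make no claim of computational efficiency.

## IV. Theoretical Analysis

### A. Technical Assumptions

**Assumption 1 (Bounded norm).** Each $u_n$ belongs to $\mathcal H_N$ and satisfies $\|u_n\|\le B$. The normalization $C\ge2B$ is fixed.

This is the function class of [1, Assumptions 1 and 2] for the RBF kernel. The inequality $F\le C$ holds on the whole class.

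**Assumption 2 (Proportional simulators).** We have $u_n^{(m)}=\varrho^{(m)}u_n$ for known constants $\varrho^{(m)}\in(0,1]$.

This is the auto-regressive model of [1] with zero residuals. It includes the single-fidelity case $M=1$, $\lambda=1$.

Let $R_N^*$ be the infimum over policies of the largest expected regret under Assumptions 1 and 2. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\mathcal A,h,B,C,\sigma,\varrho^{(1)}$. These parameters are fixed in all limits.

**Remark 1.** For fixed costs, the results hold for any class of simulators that contains the proportional ones. The lower bounds pass to a larger class. For the upper bounds, the policy can ignore the simulators, since replacing $\lambda$ by $1$ increases $V_N$ by a factor of at most $1/\lambda$.

### B. Regret Analysis

We first determine how far a game can be from having a PNE.

**Theorem 1 (Dissatisfaction and the Cutoff Rate).** Under Assumption 1,

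$$\epsilon^*\le\mathbb E_{x\sim\mu^{\otimes N}}[F(x)]\le B\big(1+e^{hD^2/2}\big)\sqrt N\,e^{-NR_0/2}.\tag{7}$$

For every $N\ge2$, some game satisfying Assumption 1 has $\epsilon^*\gtrsim e^{-NR_0/2}$.

*Proof.* See Appendix A.

The next result shows that the policy of Sec. III is nearly optimal.

**Theorem 2 (Minimax Regret).** Under Assumptions 1 and 2, for every $\delta>0$ there is a constant $c_\delta$ such that, for all $N\ge6$, $T\ge2$ and $\lambda\in(0,1]$,

$$c_\delta^{-1}T^{-\delta}\le\frac{1+R_N^*}{1+U_N}\le c_\delta T^{\delta}.\tag{8}$$

The upper bound holds for all $N\ge2$. The lower bound holds even for games that have an exact PNE and at most five nonzero utilities.

*Proof.* See Appendices C and D.

To evaluate $U_N$, we use quantities that involve one player only. With $Q$ ranging over probability measures on $\mathcal A$, and $0\le r<1$, let

$$Z(r)=\sup_Q\operatorname{tr}\Sigma_Q^{1-r},\qquad b=\inf_{0<r<1}\frac{R_0+\ln Z(r)}{r},\qquad \beta=\frac{R_0}{2b},\qquad\beta_\chi=\frac{\beta(1+\chi)}{1+\beta}.\tag{9}$$

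**Theorem 3 (Dimension-Free Regret).** We have $0<\beta<1/4$. Let Assumptions 1 and 2 hold, and let $\lambda=T^{-\chi+o(1)}$ with $0\le\chi<1/\beta$. Then, as $T\to\infty$,

$$T^{1-\max\{\beta,\beta_\chi\}-o(1)}\le\sup_{N\ge2}R_N^*\le T^{1-\beta_\chi+o(1)}.\tag{10}$$

If $\mathcal A$ is homogeneous, or if $\chi\ge\beta$, the supremum equals $T^{1-\max\{\beta,\beta_\chi\}+o(1)}$. If $\lambda$ is fixed, every $N$ that attains at least half of the supremum satisfies $N=\Theta(\ln T)$.

*Proof.* See Appendix E.

The two exponents in (10) differ by at most $\beta^2/(1+\beta)<1/20$. Moreover, $\beta_\chi>\beta$ holds exactly when $\chi>\beta$. To interpret this threshold, note that in the hardest homogeneous games a random top-fidelity query loses only about $T^{-\beta}$ in reward. A simulator query loses about $\lambda$.

For homogeneous sets we also obtain the regret at every logarithmic number of players.

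**Corollary 1 (Dependence on the Number of Players).** Let Assumptions 1 and 2 hold, with $\mathcal A$ homogeneous and $\lambda$ fixed. If $T\to\infty$ and $N/\ln T\to\omega\in(0,2/R_0)$, then $R^*_N=T^{\eta(\omega)+o(1)}$, where

$$\eta(\omega)=\begin{cases}\displaystyle\inf_{0\le r<1}\frac{2+\omega\,(\ln Z(r)-rR_0/2)}{2+r},&\omega\le1/b,\\[2mm]1-\omega R_0/2,&\omega\ge1/b.\end{cases}\tag{11}$$

The exponent rises from $2/3$ to $1-\beta$, which it reaches at $\omega=1/b$, and then falls to $0$.

*Proof.* See Appendix E.

## V. Examples

### A. Binary Actions

Let $\mathcal A$ consist of two points, and put $q=\tanh(hD^2/2)$. The eigenvalues of $\Sigma_\mu$ are $\theta=1/(1+q)$ and $q/(1+q)$. By Lemma 3(c) in the Appendix,

$$R_0=\ln(1+q),\qquad b=R_0+\inf_{0<r<1}\frac{\ln(1+q^{1-r})}{r}.$$

If $q\ge1/4$, then $1+q^{1-r}\ge2q^{(1-r)/2}\ge2^r$. The infimum is therefore $\ln2$, and

$$\beta=\frac{\ln(1+q)}{2\ln(2+2q)}.$$

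For $\mathcal A=\{\pm1\}$ and the value $h=0.89$ used in [1], the worst exponent at fixed costs is about $0.755$. It is reached at $N\approx0.74\ln T$.

The exponent tends to $3/4$ as $h\to\infty$. As $h\to0$, the identity $\min_{r>0}q^{-r}/r=e\ln(1/q)$ gives $\beta\sim1/(2e\ln(1/h))$, so the exponent tends to $1$. Neither end of the range $(3/4,1)$ can be improved.

### B. Single-Objective Optimization

Theorem 3 has no analogue for maximization. Let $u=B\Phi(z)$ with $z\sim\mu^{\otimes N}$. For every $x$, Cauchy–Schwarz gives $\mathbb E_z\kappa(x,z)\le\theta^{N/2}$. Thus the average value of a query, and its average divergence from pure noise, are both $O(\theta^{N/2})$. For fixed $T$ and $N\to\infty$, every policy loses $BT-o(1)$ against the maximum.

### C. A Fixed Number of Players

Fix $N\ge6$ and $\lambda$. The inequality $s(\pi)^2\ge1/(1+|\pi|)$ and Lemma 1(a) give $U_{N-5}=\Omega(T^{2/3})$. By Appendix D, every policy then has regret $\Omega(T^{2/3})$, with probability at least $1/4$, in some game.

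Consequently, the high-probability rate $\sqrt\Lambda\operatorname{polylog}\Lambda$ stated in [1, Theorem 1 and Appendix B] cannot hold for the regret (2). Step (58b) of that proof uses a minimizing property of the *reported* profile, whereas the regret is charged at the *queried* profile, which may differ. We do not use that theorem.

## VI. Conclusion

For RBF utilities with a fixed norm bound and lengthscale, approximate PNEs can be learned with regret sublinear uniformly in the number of players. At fixed query costs, no policy achieves the exponent $3/4$ uniformly.

The result also shows how restrictive the standard assumption is: it forces incentives to vanish at most profiles of a large game. Our analysis does not cover lengthscales that grow with $N$. For nonhomogeneous sets such as $[-1,1]$, and $\chi<\beta$, the regret is characterized by (5), but we do not have an exact one-player formula for its exponent.

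## Appendix

We use the following standard facts [17]. The space $\mathcal H_N$ is the tensor power $\mathcal H_1^{\otimes N}$, and it is dense in the continuous functions on $\mathcal A^N$. The features $\Phi(x)$ have unit norm, are linearly independent at distinct points, and are $\sqrt{2h}$-Lipschitz in $x$. Hence every $s_\pi$ is also $\sqrt{2h}$-Lipschitz.

We also use the minimax theorem [18] in the following form. Let $X$ be compact and convex, and let $Y$ be convex. If a real function is convex and continuous in $x\in X$ and concave in $y\in Y$, then $\min_x\sup_y=\sup_y\min_x$.

### A. Proof of Theorem 1

Let $g=\theta^{-1/2}\int\Phi\,d\mu\in\mathcal H_1$, and let $g_K(y)=\prod_{i=1}^Kg(y_i)$. These functions have unit norm. Optimality of $\mu$ in the direction of a point mass at $a$ gives $\int\kappa(a,\cdot)\,d\mu\ge\theta$. Thus $\sqrt\theta\le g\le1$.

**Lemma 1.** For every design $\pi$ on $\mathcal A^N$:

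(a) $E(\pi)\ge\theta^{N/2}|\pi|$, with equality for multiples of $\mu^{\otimes N}$.

(b) Under Assumption 1, $\int F\,d\pi\le B(1+e^{hD^2/2})\sqrt N\,E(\pi)$.

*Proof.* Part (a) follows from $E(\pi)\ge\int g_N\,d\pi$ and (4).

For (b), write $\pi=\sum_n\pi_n$, where $\pi_n$ is the restriction to the set on which $n$ is the first index with $f_n=F$. Let $x^{[n]}$ be the profile $x$ with $x_n$ replaced by a measurably chosen best response. Since only one coordinate changes, $\kappa(x^{[n]},\tilde x^{[n]})\le e^{hD^2}\kappa(x,\tilde x)$. Therefore

$$\int f_n\,d\pi_n=\Big\langle u_n,\int\big(\Phi(x^{[n]})-\Phi(x)\big)\,d\pi_n\Big\rangle\le B(1+e^{hD^2/2})E(\pi_n).$$

Since $\kappa>0$, we have $\sum_nE(\pi_n)^2\le E(\pi)^2$. Cauchy–Schwarz completes the proof. ∎

Taking $\pi=\mu^{\otimes N}$ proves (7).

For the converse, choose $p\in\mathcal H_2$ uniformly within $D/16$ of the function $-\|a-a'\|$. Every action is at distance at least $D/2$ from some other action. Hence, for all $a,a'$,

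$$\Big[\max_{\tilde a}p(\tilde a,a')-p(a,a')\Big]+\Big[p(a,a')-\min_{\tilde a}p(a,\tilde a)\Big]\ge\frac{3D}{8}.\tag{12}$$

The two brackets are the dissatisfactions in the zero-sum game $(p,-p)$. Set

$$u_1=-u_2=\frac{B}{\|p\|}\,p(x_1,x_2)\,g_{N-2}(x_3,\dots,x_N),$$

and let the other utilities vanish. Then $F\gtrsim\theta^{N/2}$ everywhere. ∎

### B. Bounds on the Posterior Variance

**Lemma 2.** Let $0<r<1$ and $\theta_2=\iint\kappa^2\,d\mu\,d\mu$. Then $\theta_2<\theta$ and $\theta_2^{-r}\le Z(r)<\infty$. Moreover, every finite set $\mathcal A'\subset\mathcal A$ carries a probability measure $Q$ of full support such that

$$\langle\Phi(a),\Sigma_Q^{-r}\Phi(a)\rangle\le Z(r)\qquad\text{for all }a\in\mathcal A',\tag{13}$$

where the power is taken on the span of $\Phi(\mathcal A')$.

*Proof.* The measure $\mu$ is not a point mass, so $\theta_2<\theta$. The eigenvalues of $\Sigma_\mu$ sum to $1$, and their squares sum to $\theta_2$. Jensen's inequality then gives $\operatorname{tr}\Sigma_\mu^{1-r}\ge\theta_2^{-r}$.

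To prove finiteness, represent $\Phi(a)$ by its Taylor coordinates $e^{-h\|a\|^2}\prod_i(\sqrt{2h}\,a_i)^{j_i}/\sqrt{j_i!}$, indexed by $j\in\mathbb N^{d_0}$. The $j$th diagonal entry of any $\Sigma_Q$ is at most $\prod_ic^{j_i}/j_i!$, where $c=2h\max_{\mathcal A}\|a\|^2$. By concavity, $\operatorname{tr}\Sigma_Q^{1-r}$ is at most the sum of the $(1-r)$th powers of these bounds. This sum converges.

Finally, let $Q$ maximize $\operatorname{tr}\Sigma_Q^{1-r}$ among probability measures on $\mathcal A'$. Suppose that it omits a point. Mixing in that point with a small weight $t$ creates a new eigenvalue of order $t$, while the others keep at least a fraction $1-t$ of their values. The trace then gains $\Omega(t^{1-r})-O(t)>0$, a contradiction. So $Q$ has full support. By stationarity, the left side of (13) is constant on $\mathcal A'$. Its average under $Q$ is $\operatorname{tr}\Sigma_Q^{1-r}\le Z(r)$. ∎

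Define

$$S_N(W)=\inf_{|\pi|\le W}s(\pi),\qquad\Psi(t)=\sup_{0\le r<1}\,[rt-\ln Z(r)].$$

**Lemma 3.**

(a) For $0\le r<1$, we have $S_N(W)^2\le W^{-r}Z(r)^N$.

(b) For fixed $t>0$, we have $S_N(e^{Nt})^2\ge e^{-N\Psi(t)-o(N)}$.

(c) If $\mathcal A$ is homogeneous, $\mu$ can be taken to be its invariant probability measure. Then $Z(r)=\operatorname{tr}\Sigma_\mu^{1-r}$ and $S_N(W)=s(W\mu^{\otimes N})$.

*Proof.* (a) The case $r=0$ is trivial. Otherwise take $\pi=WQ^{\otimes N}$, with $Q$ as in (13). The inequality $(1+v)^{-1}\le v^{-r}$ gives $s_\pi^2\le W^{-r}Z(r)^N$ on $(\mathcal A')^N$. Let the mesh of $\mathcal A'$ tend to zero, and use the Lipschitz property of $s_\pi$.

(b) Let $W=e^{Nt}$ and $|\pi|\le W$. For $0\le v\le W$,

$$\ln(1+v)\le\big(1+\ln(1+W)\big)\frac{v}{1+v}.$$

Also, $\operatorname{tr}[\Sigma_\pi(I+\Sigma_\pi)^{-1}]=\int s_\pi^2\,d\pi\le Ws(\pi)^2$. For any design $\tilde\pi$ of mass $W$, concavity of the log-determinant therefore gives

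$$\ln\det(I+\Sigma_{\tilde\pi})\le\ln\det(I+\Sigma_\pi)+\int s_\pi^2\,d\tilde\pi\le\big(2+\ln(1+W)\big)\,W s(\pi)^2.\tag{14}$$

Take $\tilde\pi=WQ^{\otimes N}$ with $Q$ finitely supported. Let $v_i$ be the nonzero eigenvalues of $\Sigma_Q$, and define $\Gamma(Q,r)=\ln\sum_iv_i^{1-r}-rt$ for $r\in[0,1]$. Group the eigenvalues of $\Sigma_Q^{\otimes N}$ by the type $P$ of their index sequence, and use $\ln(1+v)\ge\frac12\min\{1,v\}$. The left side of (14) is then at least $e^{N\zeta-o(N)}$, where

$$\zeta=\max_P\min_{0\le r\le1}\Big[-\sum_iP_i\ln P_i+(1-r)\Big(t+\sum_iP_i\ln v_i\Big)\Big]=t+\min_{0\le r\le1}\Gamma(Q,r).$$

The last equality follows from the minimax theorem and the Gibbs variational formula.

The function $\Gamma$ is convex and continuous in $r$, and concave in $Q$. Hence $\sup_Q\min_r\Gamma=\min_r\sup_Q\Gamma$. Finitely supported measures suffice in the definition of $Z(r)$, by weak approximation and Fatou's lemma applied to the eigenvalues. Thus $\sup_Q\Gamma(Q,r)\ge-\Psi(t)$ for $r<1$. The same holds at $r=1$, because $\Gamma(Q,1)\ge\Gamma(Q,r)-(1-r)t$.

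So, for every $\delta>0$, some $Q$ has $\zeta\ge t-\Psi(t)-\delta$. Now (14) gives the claim.

(c) The isometry group of $\mathcal A$ is compact and acts unitarily on $\mathcal H_1$. Averaging any $Q$ over this group produces the invariant measure. The first two claims follow because the energy is convex and $\operatorname{tr}\Sigma_Q^{1-r}$ is concave. The function $s(\pi)^2$ is convex in $\pi$ and does not increase when mass is added. Averaging each coordinate separately proves the last claim. ∎

**Lemma 4.** For every $\delta>0$ there is a constant $c_\delta$ such that $1+U_{N+1}\le c_\delta T^\delta(1+U_N)$ for all $N\ge1$, $T$ and $\lambda$.

*Proof.* Put $W=T^\delta$ and $r=2/(2+\delta)$, so that $W^{-r/(1-r)}=T^{-2}$. For $v\ge0$ and $0<t\le1$,

$$\frac1{1+Wvt}\le t^{-r}\Big(\frac1{1+v}+T^{-2}\Big).$$

Indeed, if $Wt^{1-r}\ge1$, then $1+Wvt\ge t^r(1+v)$. Otherwise $t^{-r}T^{-2}>1$.

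Given $\pi,\pi'$ on $\mathcal A^N$, take their products with $WQ$, where $Q$ is as in (13). This multiplies the first two terms of $V_N$ by at most $W$. Apply the displayed inequality to the eigenvalues $v$ of $\Sigma_{\pi+\pi'}$ and $t$ of $\Sigma_Q$. It shows that the new variance on $\mathcal A^N\times\mathcal A'$ is at most $Z(r)\big(s(\pi+\pi')^2+T^{-2}\big)$.

Refining $\mathcal A'$ gives $V_{N+1}\le\sqrt{Z(r)}\,T^\delta(1+V_N)$. The other term of $U_N$ decreases with $N$. ∎

### C. Proof of Theorem 2: Upper Bound

Suppose first that $T\theta^{N/2}\le1+V_N$, so that $T\theta^{N/2}\le1+U_N$. By (7), $\mathbb E R\lesssim\sqrt N\,T\theta^{N/2}$. This is $O(1)$ if $N\ge4\ln T/R_0$, and $O(\sqrt{\ln T})(1+U_N)$ otherwise.

In the remaining case, $U_N=V_N$ and $N<2\ln T/R_0$. Write $\bar\pi=\pi+\pi'$ and $S=s(\bar\pi)$. The definition of $k_x$ gives

$$u_n(x)=\langle u_n,k_x\rangle+\int u_nk_x\,d\bar\pi,\qquad\|k_x\|^2+\int k_x^2\,d\bar\pi=s_{\bar\pi}(x)^2.\tag{15}$$

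The estimator (6) has mean $\int u_nk_x\,d\bar\pi$, so its bias is at most $BS$. Its variance is at most $\big(B^2+(\sigma/\varrho^{(1)})^2\big)S^2$. By Chebyshev's inequality, its error is $O(S)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-L/8}$.

Hence, with probability at least $1-1/T$, all utilities are estimated within $O(S)$ on the net. Rounding a profile to the net changes each utility by $O(1/T)$. On this event, the selected profile has $F-\epsilon^*\lesssim S+1/T$.

By Lemma 1(b), the top-fidelity queries of one batch contribute at most $O(\sqrt N)E(\pi)+1$ to the expectation of (2). Its level-1 queries contribute at most $\lambda|\pi'|+1$. Unspent budget contributes at most $1$. These bounds remain valid if the budget runs out during exploration. Therefore

$$\mathbb ER\lesssim L\big(\sqrt NE(\pi)+\lambda|\pi'|+1\big)+TS\lesssim L\sqrt N\,(1+U_N).$$

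Since $L\lesssim N\ln(NT)$ and $N\lesssim\ln T$, the upper bound in (8) follows. ∎

### D. Proof of Theorem 2: Lower Bound

Put $K=N-5$ and $\Delta=U_K/(2T)$, so that $0<\Delta\le\theta^{K/2}$. Write a profile as $x=(x_1,\dots,x_5,y)$ with $y\in\mathcal A^K$. Fix $\delta\in(0,1)$. Hidden constants in this proof may depend on $\delta$.

*Step 1: Duality.* We construct a probability measure $\nu$ on $\mathcal A^K$, and functions $w$ and $\psi_z$, $z\in\operatorname{supp}\nu$, in the unit ball of $\mathcal H_K$, such that

$$\psi_z(z)\ge\Delta,\qquad J(y):=\int\psi_z(y)^2\,\nu(dz)\le\frac{\min\{w(y),\lambda\}}{T\Delta}\quad\text{for all }y.\tag{16}$$

Consider the pairs of designs with $E(\pi)+\lambda|\pi'|\le T\Delta$. They form a convex set, which is weakly compact by Lemma 1(a). The function $\int s_{\pi+\pi'}^2\,d\nu$ is continuous, convex in the pair, and linear in $\nu$. It therefore has a saddle point.

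Let $\bar\pi$ be the sum of the two designs at this saddle point, and let $S=s(\bar\pi)$. Since $V_K\ge2T\Delta$, we have $S\ge\Delta$. Also, $s_{\bar\pi}=S$ on the support of $\nu$. Define

$$\psi_z=S^{-1}(I+\Sigma_{\bar\pi})^{-1}\Phi(z).$$

Then $\psi_z(z)=S$, and the second identity in (15) gives $\|\psi_z\|^2+\int\psi_z^2\,d\bar\pi=1$.

The derivative of $\int s^2\,d\nu$ at $\bar\pi$, in the direction of a signed measure $\gamma$, is $-S^2\int J\,d\gamma$. Optimality thus gives, for every feasible pair,

$$\int J\,d(\pi+\pi')\le\int J\,d\bar\pi\le1.$$

Taking $\pi=0$, and $\pi'$ of mass $T\Delta/\lambda$ concentrated at $y$, yields $T\Delta J(y)\le\lambda$. Taking $\pi'=0$ and rescaling yields $T\Delta\int J\,d\pi\le E(\pi)$ for every $\pi$. Equivalently,

$$\min_{|\pi|=1}\ \max_{\|w\|\le1}\int(w-T\Delta J)\,d\pi\ge0.$$

The minimax theorem and weak compactness of the unit ball supply one $w$ with $w\ge T\Delta J\ge0$ everywhere. This proves (16).

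*Step 2: A floor on the dissatisfaction.* We need a baseline that is nowhere much smaller than $\Delta$, but that $\psi_z$ can cancel at $z$. Since $g_K$ may vary exponentially, we restrict $z$ to an approximate level set of $g_K$.

By density, choose $\tilde g\in\mathcal H_1$ with $|\tilde g/g-\ln g|\le\delta$. Put $\ell(y)=\sum_i\tilde g(y_i)/g(y_i)$. Then $|\ell-\ln g_K|\le\delta K$ and $|\ell|\lesssim K$. The function $\ell g_K$ is a sum of $K$ product functions, so its norm is at most $K\|\tilde g\|$.

For some integer $j$ with $|j|\lesssim K$, the set

$$\mathcal Z=\{z\in\operatorname{supp}\nu:\ j\le\ell(z)<j+1\}$$

has $\nu(\mathcal Z)\gtrsim1/K$. Let $\nu'$ be $\nu$ conditioned on $\mathcal Z$. Define

$$G=\Delta e^{-j-1-\delta K}g_K,\qquad H=\frac{c_0}{K}(j-\ell)\,g_K,$$

where the constant $c_0>0$ is small enough that $\|H\|\le1$ and $H\le g_K$.

For $z\in\mathcal Z$, we have $\Delta\le g_K(z)\le e^{j+1+\delta K}$. Hence $0<G\le g_K$, $\|G\|\le1$, and

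$$G(z)\le\Delta\le\psi_z(z),\qquad H(z)\le0\qquad(z\in\mathcal Z).\tag{17}$$

If $\ell(y)\ge j-1$, then $G(y)\ge\Delta e^{-2-2\delta K}$. Otherwise, $H(y)\ge c_0\Delta/K$. Thus

$$\max\{G(y),H(y)\}\gtrsim\Delta_0:=\Delta e^{-2\delta K}/K\qquad\text{for all }y.\tag{18}$$

*Step 3: The games.* Choose two distinct actions $a^+,a^-$ and a function $v\in\mathcal H_1$ with $v(a^\pm)=\pm g(a^\pm)$. Let $\alpha\in\mathcal H_1$ be the positive multiple of $v-g\min_{\mathcal A}(v/g)$ that has minimum $0$ and maximum $1$.

For $z\in\mathcal Z$ and $\xi\in\{\pm1\}$, and with $p$ from (12), set

$$\begin{aligned}\tilde u_1&=\alpha(x_1)\big[g(x_2)G(y)-\xi\,v(x_2)\psi_z(y)\big],\\ \tilde u_2=-\tilde u_3&=\alpha(x_1)\,p(x_2,x_3)\,\big(w(y)+g_K(y)\big),\\ \tilde u_4&=p(x_4,x_5)\,g_K(y),\\ \tilde u_5&=-p(x_4,x_5)\,H(y).\end{aligned}\tag{19}$$

To obtain $u_n$, multiply $\tilde u_n$ by $g(x_i)$ for each $i\le5$ absent from its formula, and by a constant small enough that $\|u_n\|\le B$. These factors lie between positive constants and do not involve the player's own action. All other utilities are zero.

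Each of these games has an exact PNE. Take $y=z$, $\alpha(x_1)=0$, $x_2=a^\xi$, any $x_3$, and a maximizer $(x_4,x_5)$ of $p$. By (17), the bracket in $\tilde u_1$ is nonpositive, so player 1 cannot gain. Players 2 and 3 are indifferent. Players 4 and 5 both maximize nonnegative multiples of $p$. Thus $\epsilon^*=0$.

Applying (12) to players 2 and 3 gives, at every profile,

$$F(x)\gtrsim\alpha(x_1)\big(w(y)+g_K(y)\big).\tag{20}$$

Applying (12) to players 4 and 5 when $H(y)>0$, and using $H\le g_K$, gives $F(x)\gtrsim H(y)$.

If $\xi v(x_2)\psi_z(y)\le0$, then $f_1(x)\gtrsim(1-\alpha(x_1))G(y)$. Together with (20) and $G\le g_K$, this yields $F(x)\gtrsim G(y)$. By (18),

$$\xi\,v(x_2)\psi_z(y)\le0\quad\Longrightarrow\quad F(x)\gtrsim\Delta_0.\tag{21}$$

*Step 4: Change of measure.* Fix a policy. Assign the *toll* $\alpha(x_1)w(y)$ to an evaluation round at $x$, and the toll $\lambda$ to an exploration round. Tolls do not depend on $(z,\xi)$. Each exploration round costs at least $N\lambda$. Hence (2) and (20) show that, in each game, the regret is at least a constant times the total toll.

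Truncate the run just before the total toll would exceed $c_1T\Delta_0$, where $c_1>0$ is a constant chosen below. Let $P_{z,\xi}$ be the law of the truncated history, including whether truncation occurred. Let $P_0$ be the corresponding law when $\xi=0$ in (19).

Only the observations of player 1 differ between these models. The Kullback–Leibler divergence of one round is $O(\alpha(x_1)\psi_z(y)^2)$ at every fidelity. By (16), its average under $\nu'$ is at most a constant times

$$\frac{K\,\alpha(x_1)\min\{w(y),\lambda\}}{T\Delta}\le\frac{\text{toll of the round}}{T\Delta_0}.$$

The chain rule gives $\int\mathrm{KL}(P_0\|P_{z,\xi})\,\nu'(dz)\lesssim c_1$. Choose $c_1$ so that this is at most $1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is then at most $1/4$.

Let $\mathcal B_{z,\xi}$ be the event that at least one of the following occurs:

- the run is truncated;
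- the run ends without truncation and has fewer than $T/2$ evaluation rounds;
- at least $T/4$ evaluation rounds satisfy the condition in (21).

In each case, the original policy has regret $\gtrsim T\Delta_0$ in game $(z,\xi)$.

Every profile satisfies the condition in (21) for at least one sign. So every history belongs to $\mathcal B_{z,+1}\cup\mathcal B_{z,-1}$. With $z\sim\nu'$ and $\xi$ uniform, the average of $P_0(\mathcal B_{z,\xi})$ is therefore at least $1/2$, and the average of $P_{z,\xi}(\mathcal B_{z,\xi})$ is at least $1/4$. In some game, with probability at least $1/4$,

$$R\gtrsim T\Delta_0=\frac{e^{-2\delta K}}{2K}\,U_K.\tag{22}$$

*Step 5: Conclusion.* If $N\ge2\ln T/R_0$, then $U_N\le1$ and the lower bound in (8) is trivial. Otherwise, $Ke^{2\delta K}\lesssim T^{4\delta/R_0}\ln T$. Combine (22) with five applications of Lemma 4, and rescale $\delta$. ∎

### E. Proofs of Theorem 3 and Corollary 1

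Lemma 2 gives $2R_0<R_0+\ln(1/\theta_2)\le b<\infty$. Hence $0<\beta<1/4$.

All exponents in (10) are positive, so by Theorem 2 it suffices to estimate $U_N$. Changing $\lambda$ by a factor $T^{o(1)}$ changes $U_N$ by at most that factor, so we take $\lambda=T^{-\chi}$. For $\beta'>0$, write $\beta'_\chi=\beta'(1+\chi)/(1+\beta')$.

*Lower bound.* Fix $0<t<b$, and put $\beta'=R_0/(2t)$. We have

$$\ln Z(r)\ge\max\{0,rb-R_0\}\ge(t/b)(rb-R_0),$$

and so $\Psi(t)\le tR_0/b<R_0$.

Put $\Delta=\theta^{N/2}$. By Lemma 3(b), for large $N$, every design of mass at most $e^{Nt}=\Delta^{-1/\beta'}$ has $s\ge\Delta$. Lemma 1(a) then gives

$$U_N\ge\min\big\{T\Delta,\ \min\{\Delta,\lambda\}\,\Delta^{-1/\beta'}\big\}.$$

Take the least $N$ for which $\Delta\le T^{-\max\{\beta',\beta'_\chi\}}$. The minimum then equals $T\Delta\ge\sqrt\theta\,T^{1-\max\{\beta',\beta_\chi'\}}$. Let $t\uparrow b$.

*Upper bounds.* Fix $r\in(0,1)$ and $\Delta\in(0,1)$, and put $\beta'=rR_0/\big(2R_0+2\ln Z(r)\big)$. Define the real number $N_0$ by $\theta^{N_0/2}=\Delta$. For $N\ge N_0$, we have $U_N\le T\Delta$.

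For $N<N_0$, let $W_N=(Z(r)^N/\Delta^2)^{1/r}$. Lemma 3(a) gives $S_N(W_N)\le\Delta$. Since $Z(r)^{1/r}\ge1/\theta$, both $W_N$ and $W_N\theta^{N/2}$ increase with $N$. Their values at $N_0$ are $\Delta^{-1/\beta'}$ and $\Delta^{1-1/\beta'}$, respectively.

Using only $\pi'$ in (5) gives

$$\sup_NU_N\le T\Delta+\lambda\Delta^{-1/\beta'},$$

which equals $2T^{1-\beta'_\chi}$ at $\Delta=T^{-\beta'_\chi}$. If $\mathcal A$ is homogeneous, we may instead use $\pi=W_N\mu^{\otimes N}$. Lemmas 1(a) and 3(c) give

$$\sup_NU_N\le T\Delta+\Delta^{1-1/\beta'},$$

which equals $2T^{1-\beta'}$ at $\Delta=T^{-\beta'}$. Choosing $r$ so that $\beta'\to\beta$ proves (10) and the cases of equality.

*The hardest number of players.* For fixed $\lambda$, half of the supremum eventually exceeds $T^{3/4}$. Lemma 3(a) gives $U_N\le2(T^2Z(r)^N)^{1/(2+r)}$. With $r=0.9$, this is $O(T^{0.7})$ whenever $N/\ln T$ is below a small constant. By Appendix C, the regret is $O(1)$ for $N\ge4\ln T/R_0$. This completes the proof of Theorem 3. ∎

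*Proof of Corollary 1.* For large $N$, we have $\theta^{N/2}\le\lambda$. Lemmas 1(a) and 3(c) then give

$$V_N=\inf_W\{W\theta^{N/2}+TS_N(W)\}.$$

For any $\omega>0$, denote the infimum in (11) by $\eta_1(\omega)$. Inserting Lemma 3(a) and balancing the two terms gives $V_N\le T^{\eta_1(\omega)+o(1)}$.

Conversely, let $0<\gamma<\eta_1(\omega)$ and $t=\gamma/\omega+R_0/2$. If $W\ge e^{Nt}$, the first term is at least $T^{\gamma-o(1)}$. Otherwise, by Lemma 3(b), the second term is at least $T^{1-\omega\Psi(t)/2-o(1)}$. Here $1-\omega\Psi(t)/2\ge\gamma$, because for every $r$,

$$1-\frac\omega2\big(rt-\ln Z(r)\big)=\frac{2+\omega(\ln Z(r)-rR_0/2)-r\gamma}{2}\ge\gamma.$$

Thus $U_N$ has exponent $\min\{\eta_1(\omega),1-\omega R_0/2\}$. The difference between these two expressions is

$$\eta_1(\omega)-\Big(1-\frac{\omega R_0}{2}\Big)=\inf_{0\le r<1}\frac{\omega(R_0+\ln Z(r))-r}{2+r}.$$

It is nonpositive for $\omega\le1/b$ and nonnegative for $\omega\ge1/b$. Theorem 2 now gives (11). Finally, $\eta_1$ is nondecreasing because $\ln Z(r)\ge rR_0$, and it tends to $2/3$ as $\omega\to0$. ∎

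## References

[1] Y. Zhang, O. Simeone, and H. V. Poor, "Multi-fidelity Bayesian optimization for Nash equilibria with black-box utilities," arXiv:2505.11265, 2025.

[2] S. S. Tay, Q. P. Nguyen, C. S. Foo, and B. K. H. Low, "No-regret sample-efficient Bayesian optimization for finding Nash equilibria with unknown utilities," in *Proc. AISTATS*, 2023.

[3] M. Han, F. Zhang, and Y. Chen, "No-regret learning of Nash equilibrium for black-box games via Gaussian processes," in *Proc. UAI*, 2024.

[4] D. J. Foster, D. P. Foster, N. Golowich, and A. Rakhlin, "On the complexity of multi-agent decision making: From learning in games to partial monitoring," arXiv:2305.00684, 2023.

[5] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring—classification, regret bounds, and algorithms," *Math. Oper. Res.*, 2014.

[6] N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, 2012.

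[7] D. Janz, A. Akhavan, and A. B. Tsybakov, "Maximum effective dimension and information gain," arXiv:2608.24450, 2026.

[8] C. Ma and J. Scarlett, "A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits," arXiv:2610.11082, 2026.

[9] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[10] R. Camilleri, J. Katz-Samuels, and K. Jamieson, "High-dimensional experimental design and kernel bandits," in *Proc. ICML*, 2021.

[11] J. Song, Y. Chen, and Y. Yue, "A general framework for multi-fidelity Bayesian optimization with Gaussian processes," in *Proc. AISTATS*, 2019.

[12] X. Wang, Q. Wu, W. Chen, and J. C. S. Lui, "Multi-fidelity multi-armed bandits revisited," arXiv:2306.07761, 2023.

[13] Y. Babichenko, "Query complexity of approximate Nash equilibria," *J. ACM*, 2016.

[14] Y. Azrieli and E. Shmaya, "Lipschitz games," *Math. Oper. Res.*, 2013.

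[15] B. S. R. Pradelski and B. Tarbush, "On the existence of pure epsilon-equilibria," arXiv:2502.07585, 2025.

[16] M. Dalai, "Lower bounds on the probability of error for classical and classical-quantum channels," *IEEE Trans. Inf. Theory*, 2013.

[17] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008, ch. 4.

[18] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, 1953.
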